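\documentclass{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\A}{\mathcal{A}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Lhat}{\widehat{\mathcal{L}}}

\begin{document}

\title{Consistent Deinterleaving of Discrete Renewal Process Mixtures:\\ a Short Proof by Switching}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the theorem of Pinsolle, Goudet, Enderli, Lamprier and Hao that a penalized likelihood score asymptotically identifies the emitters of a mixture of discrete Markov renewal chains. A partition that merges two emitters is eliminated by a simultaneous emission. A partition that splits an emitter is eliminated by a counting argument, which exchanges two delays in the pattern $abaa$. Under the original assumptions, the proof also gives an exponentially small error probability and almost sure recovery. The original theorem has a supplementary clause, on samples restricted to be possible under the wrong partition. We show with two symbols that this clause is false, and we prove a version of it for refinements of the true partition.
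\end{abstract}

\section{Introduction}

We study the following situation. Several independent emitters send symbols of a finite alphabet $\A$ at integer times. Emitter $e$ is a Markov renewal chain on its own sub-alphabet $A_e$, and these sub-alphabets form a partition $\Pi$ of $\A$. An observer records the symbols and their arrival times in the window $\llbracket 0,T\rrbracket$, and must recover $\Pi$ without knowing how many emitters there are.

The question comes from radar interception, where symbols stand for pulse frequencies. Two families of probabilistic models have been applied to it.

The first family, interleaved Markov processes, retains only the order of the symbols. Its inference was studied in \cite{batu}. The strong consistency of a penalized maximum likelihood scheme was then proved in \cite{ssw}, through a representation of the process as a finite-state machine (FSM) source.

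The second family also uses arrival times, and describes each emitter as a Markov renewal process \cite{stowell,source}. The consistency theorem for the discrete model is Theorem~2 of \cite{source}. Its proof, the only one we know of, adapts the method of \cite{ssw}. It encodes the mixture as an FSM, establishes ergodicity, compares exact and approximate likelihood maximizers, and studies a Kullback--Leibler divergence on a restriction of the common refinement of two machines.

Our aim is to prove consistency directly, with no FSM, no ergodic theorem and no convergence of estimators. The remark that simultaneous emissions eliminate merged emitters is already in \cite{source}. The real difficulty is a candidate that only splits emitters, since its score is always finite. We observe that a sample with $r$ occurrences of a fixed pattern can be modified in $2^r$ ways that this candidate finds equally likely, although the true model can produce only one of them. The candidate thus wastes a factor $2^r$ in likelihood, and $r$ grows linearly with $T$.

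The general tools behind this observation are classical. Counting through reversible local changes is the switching method \cite{switching}, and modifying many occurrences of a pattern is familiar from Kesten's work on self-avoiding walks \cite{kesten}. The sum of maximized likelihoods is due to Shtarkov \cite{shtarkov}, and we bound it by a crude form of the count of renewal types of Csisz\'ar and Shields \cite{cs}. The last step is a weighted form of the no-hypercompression inequality \cite{grunwald}. Everything we need from these sources is proved below.

Theorem~2 of \cite{source} also asserts that its conclusion persists when the process is restricted to the sequences that the wrong model can generate. We do not prove this clause in general, because it is false.

Section~\ref{sec:model} recalls the model. Section~\ref{sec:scheme} defines the score and states the results, including those on the restricted process. Section~\ref{sec:discussion} contains concluding remarks. The proofs are in the appendix.

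\section{The renewal mixture model}\label{sec:model}

An \emph{event} is a pair (symbol, time). Emitter $e$ produces events $(z^e_l,t^e_l)$ with $z^e_l\in A_e$, independently of the other emitters. Given its past up to an event with symbol $i$, its next event has symbol $j$ and comes after a delay $k$ with probability
\[
p^e_{i,j}\,q^e_i(k).
\]
Here $(p^e_{i,j})$ is a stochastic matrix on $A_e$, and $q^e_i$ is a distribution on a finite set $K^i$ of positive integers. We write $K_e=\bigcup_{i\in A_e}K^i$, and $P_\Pi$ for the law of the mixture.

The index $l=0$ marks the first event at a non-negative time. The emitters are already running when the window opens, so $0\le t^e_0<\max K_e$. The law of $(z^e_0,t^e_0)$ is otherwise arbitrary. The assumptions are those of \cite{source}.

\medskip\noindent
{\bf Assumption $(\mathcal P)$.} $p^e_{i,j}>0$ for all $e$ and all $i,j\in A_e$.

\medskip\noindent
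{\bf Assumption $(\mathcal Q)$.} $q^e_i(k)>0$ for all $e$, all $i\in A_e$ and all $k\in K^i$.

\medskip\noindent
{\bf Assumption $(\mathcal K)$.} $\gcd K_e=1$ for all $e$.

\medskip
A \emph{sample} is a set of events $w\subset\A\times\llbracket 0,T\rrbracket$, and $W$ is the random sample observed under $P_\Pi$. For $B\subset\A$, the \emph{train} $w[B]$ consists of the events of $w$ with symbol in $B$. Two distinct events with the same time form a \emph{collision}. A sample $w$ is \emph{admissible} for a partition $\Pi'$ if none of the trains $w[B]$, $B\in\Pi'$, contains a collision. In particular, $W$ is admissible for $\Pi$ and for every refinement of $\Pi$.

\section{Deinterleaving Scheme and Consistency}\label{sec:scheme}

This section recalls the score of \cite{source}, first for one sub-alphabet and then for a partition, and states our results.

\subsection{Estimation of a single chain}

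Let $v=(z_l,t_l)_{l=0}^{N-1}$ be a collision-free train on $B$, listed in order of time. Let $N_{i,j}$ count its transitions from $i$ to $j$, let $N_i(k)$ count its transitions from $i$ with delay $k$, and put $N_i=\sum_jN_{i,j}$. Its maximized likelihood is
\begin{equation}\label{eq:ml}
\Lhat(v)=\max_{p,q}\prod_{l=1}^{N-1}p_{z_{l-1},z_l}\,q_{z_{l-1}}(t_l-t_{l-1})
=\prod_{i,j}\Big(\frac{N_{i,j}}{N_i}\Big)^{N_{i,j}}\prod_{i,k}\Big(\frac{N_i(k)}{N_i}\Big)^{N_i(k)} .
\end{equation}
The maximum is over all stochastic matrices on $B$ and all distributions of positive integer delays. Empty products and factors with exponent zero equal $1$.

\subsection{Global score and consistency}

For a sample $w$ with $n$ events, a partition $\Pi'$ and a constant $\gamma\ge0$, the empirical entropy and the score are
\begin{equation}\label{eq:score}
H^T_{\Pi'}(w)=-\sum_{B\in\Pi'}\log\Lhat(w[B]),
\qquad
C^T_{\Pi'}(w)=H^T_{\Pi'}(w)+\gamma\,|\Pi'|\log n,
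\end{equation}
provided that $w$ is admissible for $\Pi'$. Otherwise $C^T_{\Pi'}(w)=+\infty$. The scheme returns a partition of least score.\footnote{In the explicit formulas of \cite{source}, the denominator $N_i$ also counts the last event of the train. If that event has symbol $i$, this adds $2N_i\log(1+1/N_i)\in[0,2]$ to the entropy of the train (zero if $N_i=0$). Our results hold with either convention. Bounded terms are absorbed in all asymptotic estimates, and in Proposition~\ref{prop:false}(i) the term added for $\Pi'$ is one of the two terms added for $\Pi$.}

\begin{theorem}\label{thm:main}
Let $P_\Pi$ satisfy $(\mathcal P)$, $(\mathcal Q)$ and $(\mathcal K)$. There exists $c>0$ such that, for every $\gamma\ge0$, every partition $\Pi'\ne\Pi$ and all sufficiently large $T$,
\begin{equation}\label{eq:main}
\Prob\big(C^T_{\Pi'}(W)-C^T_\Pi(W)\le cT\big)\le \exp(-cT).
\end{equation}
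In particular,
\begin{equation}\label{eq:limit}
\lim_{T\to\infty}\Prob\Big(\frac1T\big(C^T_{\Pi'}(W)-C^T_\Pi(W)\big)>0\Big)=1,
\end{equation}
and almost surely $\Pi$ is the unique minimizer of the score for all large $T$.
\end{theorem}

The limit \eqref{eq:limit} is the consistency statement of \cite[Theorem~2]{source}. The whole proof is in Appendix~\ref{app:main}.

\subsection{The restricted process}

The supplementary clause of \cite[Theorem~2]{source} claims \eqref{eq:limit} also under a process $P_{\Pi|\Pi'}$, which restricts $P_\Pi$ to the sequences that a model $P_{\Pi'}$ can generate. In the appendix of \cite{source} this process is built one time step at a time. Moves that are impossible for either model, or that lead to a dead end, are deleted, and their probability is shared evenly among the remaining moves.

\begin{proposition}\label{prop:false}
Let $\Pi=\{\{a\},\{b\}\}$, with delays uniform on $K^a=\{1,2\}$ and on $K^b$. Let $\Pi'=\{\{a,b\}\}$, and let $P_{\Pi'}$ emit an independent uniform symbol at every time step.
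\begin{itemize}
\item[(i)] If $K^b=\{1,2\}$, then $C^T_{\Pi'}(w)\le C^T_\Pi(w)$ for every $T\ge1$ and every collision-free sample $w$ that $P_\Pi$ can generate. Such samples exist, and $P_{\Pi'}$ can generate them.
\item[(ii)] If $K^b=\{2,3\}$, then $\frac1T(C^T_{\Pi'}-C^T_\Pi)\to-\frac25\log2$ almost surely under $P_{\Pi|\Pi'}$.
\end{itemize}
\end{proposition}

All these models satisfy $(\mathcal P)$, $(\mathcal Q)$ and $(\mathcal K)$. Part (i) refutes the clause however the restriction is defined, since the probability in \eqref{eq:limit} is then zero. Part (ii) shows that the wrong partition can even win by a linear margin. The argument in \cite{source} equates the maximized likelihood of the restricted chain with the product likelihood of the emitters. This step needs the emitters to be independent, and the restriction makes them dependent.

The clause does hold for refinements, when restriction means conditioning and $P_{\Pi'}$ allows all delays up to a large enough bound $k_{\max}$. Let $F_T$ be the event that $W$ is admissible for $\Pi'$ and that every block of $\Pi'$ appears among any $k_{\max}$ consecutive times of the window. The second condition is void if $k_{\max}=\infty$.

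\begin{proposition}\label{prop:refine}
In the setting of Theorem~\ref{thm:main}, let $\Pi'\neq\Pi$ refine $\Pi$. If $k_{\max}$ is sufficiently large or infinite, then for all large $T$,
\[
\Prob\big(C^T_{\Pi'}(W)-C^T_\Pi(W)\le cT\ \big|\ F_T\big)\le \exp(-cT/2).
\]
\end{proposition}

\section{Discussion and Perspectives}\label{sec:discussion}

Consistency comes from one property of the model: two symbols eventually collide if and only if they belong to different emitters. A candidate that merges emitters forbids collisions that do occur. A candidate that splits an emitter spends likelihood on collisions that never occur. Proposition~\ref{prop:false} shows that the first mechanism cannot be dispensed with.

Two questions remain. The constant $c$ given by the proof is crude, and we have not determined the best error exponent. It would also be useful to know for which delay distributions a merged candidate is still rejected on long samples without collisions.

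\appendix

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

We bound the total likelihood available to a partition, show that a refinement wastes most of it, and check that the required patterns are frequent. Throughout, $L$ is the largest delay of the true model, and $\varepsilon$ is the least of the numbers $p^e_{i,j}q^e_i(k)$ with $i,j\in A_e$ and $k\in K^i$. By $(\mathcal P)$ and $(\mathcal Q)$, $\varepsilon>0$.

\subsection{Total likelihood of a partition}

\begin{proposition}\label{prop:types}
For every partition $\Pi'$, the sum of $\exp(-H^T_{\Pi'}(w))$ over all samples $w$ admissible for $\Pi'$ is at most $\exp(o(T))$.
\end{proposition}

\begin{proof}
The sum factorizes over the blocks, so it suffices to bound $\sum_v\Lhat(v)$ over the collision-free trains $v$ on one block. The empty train contributes $1$. Group the other trains by \emph{type}, that is, by their first event and their counts $N_{i,j}$, $N_i(k)$.

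Trains of one type have the same length and the same fitted parameters. For each of them, $\Lhat(v)$ is the probability that the fitted chain, started from the common first event, begins with $v$. Hence each type contributes at most $1$.

The delays of a train sum to at most $T$, so they take at most $\sqrt{2T}$ distinct values. Listing only these values and their counts, we can specify a type by its first symbol and $O(\sqrt T)$ integers in $\llbracket0,T\rrbracket$. There are therefore $\exp(O(\sqrt T\log T))$ types.
\end{proof}

\subsection{Switching two delays}

Suppose that $\Pi'\ne\Pi$ refines $\Pi$. Choose a block $B\in\Pi'$ with $B\subsetneq A_e$, symbols $a\in B$ and $b\in A_e\setminus B$, and delays $k\in K^a$ and $k'\in K^b$.

Let $w$ be a sample with $\Prob(W=w)>0$. Call a time $s$ a \emph{site} of $w$ if $w[A_e]$ has four consecutive events as in the row ``before'' below. Let $r(w)$ be the number of sites. To \emph{switch} a site is to move its middle $a$ back to the time of the $b$:
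\[
\begin{array}{l|cccc}
\text{time} & s & s+k & s+k+k' & s+2k+k'\\ \hline
\text{before} & a & b & a & a\\
\text{after} & a & a,\,b & & a
\end{array}
\]

\begin{proposition}\label{prop:switch}
With $\Delta=H^T_{\Pi'}(W)-H^T_\Pi(W)$, we have $\E\big[2^{r(W)}\exp(-\Delta)\big]\le\exp(o(T))$.
\end{proposition}

\begin{proof}
The three $a$'s of a site are consecutive in $w[B]$, and the switch turns their delays $(k+k',k)$ into $(k,k+k')$. So $w[B]$ stays collision-free and keeps all its counts, while the other trains of $\Pi'$ are untouched. Two occurrences of the word $abaa$ can share only an end letter, so different sites involve disjoint pairs of delays. Switching any set $S$ of sites therefore gives a sample $w^S$ which is admissible for $\Pi'$ and satisfies $H^T_{\Pi'}(w^S)=H^T_{\Pi'}(w)$.

The map $(w,S)\mapsto w^S$ is injective. Indeed, $a$ and $b$ come from the same emitter and never collide in $w$. Their collisions in $w^S$ thus occur exactly at the times $s+k$, $s\in S$, and delaying each of these $a$'s by $k'$ restores $w$.

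Finally, $\Prob(W=w)\le\exp(-H^T_\Pi(w))$. This holds because the emitters are independent, and the probability of each train is at most the product of its true transition probabilities, hence at most the maximum \eqref{eq:ml}. Summing over the samples of positive probability, we get
\[
\E\big[2^{r(W)}\exp(-\Delta)\big]
\le\sum_w2^{r(w)}\exp\big(-H^T_{\Pi'}(w)\big)
=\sum_{w,S}\exp\big(-H^T_{\Pi'}(w^S)\big).
\]
By injectivity and Proposition~\ref{prop:types}, the last sum is at most $\exp(o(T))$.
\end{proof}

\subsection{Emitting a symbol at a prescribed time}

For $s\ge0$, let $\F_s$ be the history of all emitters, each taken up to and including its first event at a time $\ge s$. These events occur before time $s+L$. Given $\F_s$, the emitters continue from them as independent Markov renewal chains.

\begin{proposition}\label{prop:hit}
There is an integer $D$ such that, for every $s\ge0$ and every symbol $a$, the conditional probability given $\F_s$ that $a$ is emitted at time $s+D$ is at least $\varepsilon^D$.
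\end{proposition}

\begin{proof}
By $(\mathcal K)$, every large integer is a sum of elements of $K_e$, with repetitions allowed. Choose $D\ge2L$ so that this holds for all $e$ and all integers greater than $D-2L$.

Let $a\in A_e$, let $(i,u)$ be the first event of $e$ with $u\ge s$, and pick $k_0\in K^i$. Since $s+D-u-k_0>D-2L$, we can write $s+D-u-k_0=k_1+\dots+k_h$ with $k_j\in K^{i_j}$ and $i_j\in A_e$. The path $i,i_1,\dots,i_h,a$ with delays $k_0,\dots,k_h$ emits $a$ at time $s+D$. It has at most $D$ transitions, each of probability at least $\varepsilon$.
\end{proof}

We now combine these propositions.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $M=D+3L+1$, $\delta=\varepsilon^{2D+3}$ and $c=\delta/(8M)$. The window contains the $J=\lfloor T/M\rfloor$ \emph{slots} $\llbracket jM,(j+1)M-1\rrbracket$, $0\le j<J$. The history $\F_{jM}$ determines the content of all slots before slot $j$.

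\emph{First case: a block of $\Pi'$ contains symbols $a$ and $b$ of different emitters.} By Proposition~\ref{prop:hit} and independence, $a$ and $b$ collide at time $jM+D$ with probability at least $\varepsilon^{2D}\ge\delta$, given $\F_{jM}$. Conditioning slot by slot, we get
\[
\Prob\big(C^T_{\Pi'}(W)<\infty\big)\le(1-\delta)^J\le\exp(-cT)
\]
for large $T$. Since $C^T_\Pi(W)$ is finite, \eqref{eq:main} follows.

\emph{Second case: $\Pi'$ refines $\Pi$.} Apply Proposition~\ref{prop:hit} and prescribe three more transitions. Given $\F_{jM}$, the time $jM+D$ is then a site with probability at least $\varepsilon^{D+3}\ge\delta$, and this depends only on the content of slot $j$. Conditioning slot by slot, we get
\[
\E\big[2^{-r(W)}\big]\le(1-\delta/2)^J\le\exp(-4cT+1).
\]
Markov's inequality, the Cauchy--Schwarz inequality and Proposition~\ref{prop:switch} now give
\begin{align*}
\Prob(\Delta\le cT)&\le\exp(cT/2)\,\E\big[\exp(-\Delta/2)\big]\\
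&\le\exp(cT/2)\,\E\big[2^{r(W)}\exp(-\Delta)\big]^{1/2}\,\E\big[2^{-r(W)}\big]^{1/2}
\le\exp\big(-\tfrac32cT+o(T)\big).
\end{align*}
As $|\Pi'|>|\Pi|$, we have $C^T_{\Pi'}(W)-C^T_\Pi(W)\ge\Delta$, and \eqref{eq:main} follows again.

The two cases cover every $\Pi'\neq\Pi$. The almost sure statement follows from the Borel--Cantelli lemma, because $\A$ has finitely many partitions.
\end{proof}

\section{Proof of Proposition \ref{prop:false}}

\begin{proof}
(i) Each emitter occupies at least one of any two consecutive times of the window. Without collisions, each occupies exactly one. The collision-free samples are therefore the alternating ones, $abab\dots$ or $baba\dots$, with an event at every time. They arise under $P_\Pi$ when the emitters start at different times and always choose the delay $2$. With a stationary start, say, they have positive probability under both models.

On such a sample, under either partition, the next symbol and the next delay are functions of the current symbol. Hence $H^T_\Pi=H^T_{\Pi'}=0$ and $C^T_{\Pi'}-C^T_\Pi=-\gamma\log n\le0$.

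(ii) Suppose that the restricted process emits $b$ at a time $s\ge1$. Then $a$ is absent at time $s$, so it is emitted at times $s-1$ and $s+1$. At time $s+2$, the model $P_\Pi$ gives probability $1/4$ to each of four moves: both symbols, neither symbol, $b$ alone and $a$ alone. The first is a collision and the second forces one at time $s+3$, so both are deleted. The other two receive probability $1/2$ each. After $a$ alone, the only remaining move at time $s+3$ is $b$ alone.

Up to boundary terms, the sample is thus a concatenation of independent words, each equal to $ba$ or $baa$ with probability $1/2$, with an event at every time. Let $u$ and $v$ be the numbers of these two words. Their mean length is $5/2$, so $u/T$ and $v/T$ tend to $1/5$ almost surely.

Put $h(x,y)=(x+y)\log(x+y)-x\log x-y\log y$. Up to $O(1)$, the counts are as follows.
\begin{itemize}
\item Under $\Pi'$, every delay is $1$ and $b$ is always followed by $a$. The symbol $a$ is followed $u+v$ times by $b$ and $v$ times by $a$.
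\item Under $\Pi$, the train of $a$ has $u+v$ delays equal to $2$ and $v$ equal to $1$. The train of $b$ has $u$ delays equal to $2$ and $v$ equal to $3$.
\end{itemize}
Therefore
\[
C^T_{\Pi'}-C^T_\Pi=h(u+v,v)-\big(h(u+v,v)+h(u,v)\big)+O(\log T)=-h(u,v)+O(\log T),
\]
and $h(u,v)/T\to h(1/5,1/5)=\frac25\log2$.
\end{proof}

\section{Proof of Proposition \ref{prop:refine}}

\begin{proof}
By \eqref{eq:main}, it suffices to show that $\Prob(F_T)\ge\exp(-cT/2)$. Admissibility is automatic for a refinement, so $\Prob(F_T)=1$ when $k_{\max}=\infty$.

Otherwise let $\kappa=\lfloor k_{\max}/2\rfloor$, and suppose that $\kappa>(|\A|+1)L$. Given $\F_s$, with probability at least $\varepsilon^{|\A|}$, every emitter $e$ runs through all of $A_e$ in its next $|A_e|$ transitions. Every symbol then appears in $\llbracket s,s+\kappa-1\rrbracket$.

Any $k_{\max}$ consecutive times contain an interval $\llbracket j\kappa,(j+1)\kappa-1\rrbracket$, and the window contains at most $(T+1)/\kappa\le2T/\kappa$ of these intervals. Conditioning interval by interval, we get
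\[
\Prob(F_T)\ge\varepsilon^{2|\A|T/\kappa}.
\]
This is at least $\exp(-cT/2)$ once $\kappa\ge4|\A|\log(1/\varepsilon)/c$.
\end{proof}

\end{document}
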